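# The Price of Taking the Median Inside the Bellman Backup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples per state it takes to evaluate a policy with robust Bellman backups when only the variance of the Bellman operator is bounded. The answer holds for every finite discounted chain and all positive variance bounds. It is tight up to a logarithmic factor once the maximum-norm error and the failure probability are below explicit polynomial thresholds. Three different quantities govern, respectively, arbitrary estimators, monotone translation-equivariant backups, and those backups that are also scale-free. The median of means is optimal in the last class. On one chain with horizon H the three quantities are of order 1, H and H², so no backup of this kind, however it is tuned, is optimal on all chains. We give an estimator that is.

## 1 Introduction

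Robust mean estimators let reinforcement learning guarantees depend on variances instead of ranges. Median-PAC, by Pazis, Parr and How [14], uses a median of means in each Bellman backup. The resulting operator is still a contraction, and each backup is accurate in terms of the variance alone. The analysis then adds up the errors of the backups along a trajectory.

For the sample mean and light-tailed data this is wasteful, because errors made at different states largely cancel. We ask whether they also cancel for the median of means and, if they do not, whether another backup could be robust, contractive and cancelling at once.

We study the question without exploration: the policy is fixed and each state has k independent samples. Let G(s,x) be the expected discounted number of visits to x from s, and let σₓ² > 0 bound the variance of the Bellman operator at x. For small enough ε and δ, and up to a logarithmic factor, error ε with probability 1−δ takes v/ε² samples per state, with v as follows.

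| Class | v | Attained by |
|---|---|---|
| All estimators | $v_{\rm opt}=\max_s\sum_x G(s,x)^2\sigma_x^2$ | Algorithm 1 |
| Monotone, translation-equivariant backups | $v_{\rm back}=\max_s\sum_x G(s,x)G(x,x)\sigma_x^2$ | Huber backups |
| Such backups that are also scale-free | $v_{\rm free}=\big(\max_s\sum_x G(s,x)\sigma_x\big)^2$ | Median of means |

The first quantity is the known limit for light-tailed rewards [8], and we attain it with finite variance and no dependence on the range of the values. Our main results are the lower bounds in the other two rows. They apply even to backups that differ between states and are designed with knowledge of the transition matrix. The main tool is a lemma that replaces an arbitrary nonlinear backup by a linear one while almost preserving the probability that the fixed point is accurate.

## 2 Background, notation, and definitions

A fixed policy in a finite MDP induces a Markov reward process with states S, transition matrix P and discount factor γ ∈ (0,1). A sample at state x is a pair (r,s′), where s′ is drawn from the row Pₓ. The reward r has finite variance and may depend on s′. The value function satisfies V(x) = E[r+γV(s′) | x]. We observe k samples at every state, all independent.

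We write ‖·‖ for the maximum norm, and

$$H=\frac1{1-\gamma},\qquad G=(I-\gamma P)^{-1},\qquad h(s,x)=\frac{G(s,x)}{G(x,x)} .$$

The rows of G sum to H, and G(x,x) ≥ 1. If T is the hitting time of x from s, then h(s,x) = E[γᵀ]. Consequently h(s,x) ≤ 1 and Σₓ h(s,x) ≤ H.

**Definition 2.1.** Given P and positive numbers σₓ, the class 𝓜(P,σ) consists of all processes with transition matrix P and Var(r+γV(s′) | x) ≤ σₓ² for all x. An estimator Ṽ is *(ε,δ)-accurate* if Pr(‖Ṽ−V‖ ≤ ε) ≥ 1−δ for every process in the class.

The class places no bound on rewards or values. We let σ_min = minₓ σₓ and ℓ = ln(20|S|H/δ). The letters C and C₀ denote universal constants.

The three quantities in the table satisfy

$$v_{\rm opt}\le v_{\rm back}\le v_{\rm free},\qquad v_{\rm back}\le Hv_{\rm opt},\qquad v_{\rm free}\le Hv_{\rm back}.\tag{1}$$

The first inequality uses G(s,x) ≤ G(x,x), and the second uses G(x,x)σₓ ≤ √v_free. The third follows from G(x,x)²σₓ² ≤ v_opt and Σₓ h(s,x) ≤ H. The last is Cauchy–Schwarz together with G(x,x) ≥ 1.

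## 3 Backups

**Definition 3.1.** A *backup* is a real function F(y) of y ∈ ℝᵏ that is nondecreasing in every coordinate and satisfies F(y+c**1**) = F(y)+c. It may also depend arbitrarily on the sampled next states s′₁,…,s′ₖ. It is *scale-free* if F(ay)−F(0) = a(F(y)−F(0)) for all a > 0.

Given a backup Fₓ for every state, the empirical Bellman operator is

$$\tilde BW(x)=F_x\big(r_1+\gamma W(s'_1),\dots,r_k+\gamma W(s'_k)\big),$$

where (rᵢ,s′ᵢ) are the samples at x.

A translation-equivariant function is monotone exactly when it is nonexpansive in the maximum norm [5]. Thus Definition 3.1 isolates the property that makes the operator of [14] a γ-contraction. The estimate is the unique fixed point Ṽ of B̃. By monotonicity, B̃W ≤ W implies Ṽ ≤ W, and B̃W ≥ W implies Ṽ ≥ W.

The sample mean, trimmed means, and medians or other quantiles of group means are scale-free backups. They remain so if a constant exploration bonus is added. We omit the truncation at Q_max used in [14], since our values have no upper bound.

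An informal calculation explains v_back. If an outlier of size M at x is averaged in, it moves the estimate of V(x) by G(x,x)M/k. A backup must therefore suppress outliers above M ≈ εk/G(x,x). Those outliers can contribute σₓ²/M to the mean, with the same sign at every state. The bias at s is then Σₓ G(s,x)σₓ²/M, which falls to ε only when k ≈ v_back/ε².

## 4 Three estimators

Let k_m be the smallest odd integer that is at least 6ℓ.

**Median of means.** Split the samples into k_m groups of size ⌊k/k_m⌋, and return the median of the group means.

**Huber backups.** Let ρₓ be any number between G(x,x)/2 and 2G(x,x). Put Mₓ = εk/(32ℓρₓ), and let ψₓ clip its argument to [−Mₓ,Mₓ]. Return the midpoint of the interval of solutions θ to Σᵢ ψₓ(yᵢ−θ) = 0. Both endpoints are monotone and translation-equivariant in y, so this is a backup.

**Algorithm 1** takes the median after the errors of different states have been combined. It needs no knowledge of P or σ. Each step uses samples that have not been used before.

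> 1. Let W be the median-of-means fixed point computed from ⌊k/4⌋ samples per state.
> 2. Let J = ⌈log₂H⌉. Repeat J times: W ← Correct(W, ⌊k/(8J)⌋).
> 3. Return Correct(W, ⌊k/4⌋).
>
> **Correct(W, m):**
>
> 4. From m samples per state, form the empirical transition matrix P̂ and Ĝ = (I−γP̂)⁻¹.
> 5. Split m further samples per state into k_m groups of size ⌊m/k_m⌋. Let B̂ⱼW(x) be the mean of r+γW(s′) over group j at x.
> 6. Return the coordinatewise median over j of W + Ĝ(B̂ⱼW−W).

## 5 Analysis

This section states the results for an arbitrary class 𝓜(P,σ). The proofs are in Appendix B.

**Theorem 5.1.** *Let δ ≤ 1/30 and ε ≤ σ_min/(500|S|²). If the fixed point of some family of backups is (ε,δ)-accurate, then*

$$k>\frac{v_{\rm back}}{200\,\epsilon^2}.$$

**Theorem 5.2.** *Let δ ≤ 1/(200H²) and ε ≤ σ_min/(500|S|²H³). If the fixed point of some family of scale-free backups is (ε,δ)-accurate, then*

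$$k>\frac{v_{\rm free}}{125000\,\epsilon^2}.$$

The matching upper bounds hold for all ε > 0 and δ ∈ (0,1).

**Theorem 5.3.** *The following estimators are (ε,δ)-accurate:*

*(a) the median-of-means fixed point, if k ≥ Cℓ max{v_free/ε², H};*

*(b) the Huber fixed point, if k ≥ Cℓ max{v_back/ε², H²};*

*(c) Algorithm 1, if k ≥ Cℓ max{v_opt/ε², H²⌈log₂H⌉}.*

The remaining lower bound is essentially that of [8]. We include a version for our class.

**Lemma 5.4.** *If ε ≤ σ_min/5, every (ε,δ)-accurate estimator has k ≥ v_opt ln(1/(4δ))/(9ε²).*

In the range of Theorem 5.2 we have v_opt/ε² ≥ H⁶, so the first term in each maximum of Theorem 5.3 dominates. This gives the table.

**Corollary 5.5.** *Let δ ≤ 1/(200H²) and ε ≤ σ_min/(500|S|²H³). For each class in the table, the least k at which it contains an (ε,δ)-accurate estimator lies between v/(Cε²) and Cℓv/ε².*

## 6 Discussion

Adding up the errors of median backups is not merely a loose step in the analysis. In the range of Corollary 5.5, every scale-free backup pays for that sum. Giving each backup a scale can save a factor of H, and combining states before taking the median can save another. Appendix A shows that both savings occur on the same chain. By (1), neither can be larger, apart from logarithms.

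This contrasts with the estimation of a single mean, where not knowing the scale costs asymptotically nothing [10]. The cost appears only when estimates are composed. It is also invisible in the worst case over P: with σₓ ≡ 1, all three quantities have maximum H², attained at P = I.

Our lower bounds concern guarantees that depend on variances alone. The hard reward distributions change with ε and k. For one fixed distribution and k → ∞, the sample mean remains asymptotically efficient. We have not determined whether the lower bounds persist for larger ε, and we make no claim about the cost of exploration.

## 7 Related work

Pazis, Parr and How [14] introduced median-of-means backups to PAC exploration. We use their contraction argument and their concentration bound for a fixed function, and do not rely on their exploration analysis. Robust estimators have since been applied to heavy-tailed regret minimization [16] and offline learning [15]. Quantiles of means have been used as a source of optimism [3].

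The closest work is by Pananjady and Wainwright [13], who analyze a median-of-means fixed point for policy evaluation with sub-Gaussian rewards. Their bound corresponds to H² maxₓ σₓ² in place of v_free. They obtain a leading term of the form v_free for the sample mean, at the cost of an additional term in the span of V. Theorem 5.3(a) gives v_free with no span term and with heavy-tailed rewards, and Theorem 5.2 shows that this is tight up to a logarithm.

Khamaru et al. [8] identified v_opt as the local minimax complexity. They attained it by variance reduction, with light-tailed rewards and a higher-order span term. Algorithm 1 borrows their idea of repeatedly recentering at the current estimate. We know of no earlier appearance of v_back, and of no lower bound that separates all backups from general estimators.

Several ingredients come from elsewhere. Clipped estimators are due to Huber [7] and Catoni [4]. Rare outliers are the standard hard instances for a single mean [6], and Minsker [12] studies the bias of the median of means in distributed estimation. Pinning the value of one state is the absorbing-MDP device of Agarwal, Kakade and Yang [1], which we combine with Lindeberg's replacement method. Lemma 9.5 is a form of the total variance argument [2], and the series in the proof of Theorem 5.3(a) follows an expansion of Li et al. [11].

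## 8 Appendix A: Examples

Let H ≥ 2 be an integer and σₓ ≡ 1. Then v_free = H² for every P.

**Uniform transitions.** Take H² states and draw each next state uniformly. Then G(s,x) = 1{s=x} + (H−1)/H², so

$$v_{\rm opt}=2-H^{-2},\qquad H\le v_{\rm back}\le\tfrac54H,\qquad v_{\rm free}=H^2 .$$

**A long cycle.** Take a deterministic cycle of length |S| ≥ H. If x is d steps ahead of s, with 0 ≤ d < |S|, then G(s,x) = γᵈ/(1−γ^{|S|}). Hence v_opt and v_back are both Θ(H). Here Huber backups are optimal up to a logarithm, while scale-free backups are not.

## 9 Appendix B: Analysis

We begin with the processes used in the lower bounds and two lemmas about them.

**Definition 9.1.** Fix τₓ > 0, Mₓ ≥ 0 and λₓ ∈ [0,1/4] for every x, and let μₓ = λₓMₓ/k. The random process 𝓔(τ,M,λ) is constructed as follows. Independently for every x, draw wₓ uniformly from the cube [−τₓ,τₓ]^S. A transition from x to s′ has reward

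$$w_x(s')-P_xw_x+M_xb-\mu_x,$$

where b is a fresh Bernoulli(λₓ/k) variable. The parameters are *admissible* if τₓ²+λₓMₓ²/k ≤ σₓ² for all x.

For every outcome of w, the expected reward at each state is zero, so V = 0. With admissible parameters the process belongs to 𝓜(P,σ). Probabilities below include the draw of w.

The first lemma removes the nonlinearity of the operator.

**Lemma 9.2.** *In 𝓔(τ,M,λ), let ηₓ = Fₓ(r₁,…,rₖ) be the backup applied to the rewards sampled at x. Then*

$$\big|\Pr(\|\tilde V\|\le\epsilon)-\Pr(\|G\eta\|\le\epsilon)\big|\le|S|\,\epsilon\sum_x\tau_x^{-1}.$$

*Proof.* Fix x and a deterministic W with ‖W‖ ≤ ε. Setting w′ = wₓ+γW, we have

$$r_i+\gamma W(s_i')=\big[w'(s'_i)-P_xw'+M_xb_i-\mu_x\big]+\gamma P_xW .$$

The laws of w′ and wₓ are within total variation distance βₓ = |S|ε/(2τₓ). Both vectors are independent of the next states and of the bᵢ. By translation equivariance, the laws of

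$$\tilde BW(x)\qquad\text{and}\qquad\eta_x+\gamma P_xW\tag{2}$$

are therefore within total variation distance βₓ.

We replace the coordinates of B̃, one at a time, by the linear coordinates W ↦ ηₓ+γPₓW. At every stage the coordinates are independent, monotone and γ-Lipschitz. After the last replacement the fixed point is Gη.

Consider the replacement at x, and condition on all other coordinates T_y. For t ∈ ℝ, let Wᵗ be the unique solution of

$$W(x)=t,\qquad W(y)=T_y(W)\quad(y\ne x).$$

This solution is nondecreasing and 1-Lipschitz in t. The set {t : ‖Wᵗ‖ ≤ ε} is thus either empty or a compact interval [t₋,t₊], and it does not depend on the randomness at x. If it is empty, neither choice of coordinate x gives a fixed point of norm at most ε.

Otherwise, let T be either choice. The function t−T(Wᵗ) is continuous and increases at rate at least 1−γ. The fixed point of the whole system is Wᵗ at the zero of this function. Hence the conditional probability that the fixed point has norm at most ε equals

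$$\Pr\big(T(W^{t_+})\le t_+\big)-\Pr\big(T(W^{t_-})<t_-\big).$$

Both arguments of T are fixed under the conditioning and have norm at most ε. By (2), the replacement changes this probability by at most 2βₓ. Summing over x proves the lemma. ∎

Next we measure how a backup reacts to outliers. For the samples at x, let zᵢ = wₓ(s′ᵢ)−Pₓwₓ, and define

$$N_x=\sum_ib_i,\qquad D_x=F_x(z+M_xb)-F_x(z).$$

The pairs (Nₓ,Dₓ) are independent across states. We have Dₓ ≥ 0, and Dₓ = 0 when Nₓ = 0. Also Pr(Nₓ ≥ 1) ≤ λₓ.

**Lemma 9.3.** *Suppose the backups are (ε,δ)-accurate and the parameters are admissible. With δ′ = δ+|S|ε Σₓ τₓ⁻¹,*

$$\Pr\big(\|G(D-\mu)\|>2\epsilon\big)\le2\delta',\tag{3}$$

$$\Pr\big(\exists x:\ G(x,x)D_x>4\epsilon\big)\le11\delta'.\tag{4}$$

*Proof.* Apply Lemma 9.2 to 𝓔(τ,M,λ) and 𝓔(τ,M,0), coupled through the same w and next states. Call the resulting vectors η and η⁰. Each of ‖Gη‖ and ‖Gη⁰‖ is at most ε with probability at least 1−δ′. Since η−η⁰ = D−μ, we obtain (3).

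Let D′ be an independent copy of D. By (3), ‖G(D−D′)‖ ≤ 4ε with probability at least 1−4δ′. Lévy's inequality [9, Proposition 2.3] states that independent symmetric random vectors Xₓ satisfy

$$\Pr\big(\max_x\|X_x\|>t\big)\le2\Pr\Big(\Big\|\sum_xX_x\Big\|>t\Big).$$

Taking Xₓ = (Dₓ−D′ₓ)G(·,x) gives

$$\Pr\big(\exists x:\ G(x,x)|D_x-D'_x|>4\epsilon\big)\le8\delta'.$$

On the event in (4), choose the first state x that witnesses it. This choice is independent of D′, and D′ₓ = 0 with probability at least 3/4. The probability in (4) is therefore at most 32δ′/3. ∎

We can now prove the two main lower bounds.

**Proof of Theorem 5.1.** Suppose that the backups are accurate and k ≤ v_back/(200ε²). Choose

$$\tau_x=\frac{\sigma_x}{\sqrt2},\qquad M_x=\frac{20\epsilon k}{G(x,x)},\qquad\lambda_x=\frac{G(x,x)^2\sigma_x^2}{4v_{\rm back}} .$$

Then λₓ ≤ 1/4 and λₓMₓ²/k = 100σₓ²ε²k/v_back ≤ σₓ²/2, so the parameters are admissible. Moreover δ′ ≤ 1/30+√2/500 < 1/26.

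Let s attain the maximum in v_back. Then Σₓ h(s,x)λₓ = 1/4 and (Gμ)(s) = 5ε. Outside the event in (4),

$$(GD)(s)\le4\epsilon\sum_xh(s,x)\,\mathbf 1\{N_x\ge1\}.$$

The right side has expectation at most ε, so it is less than 2ε with probability at least 1/2. Since 13δ′ < 1/2, some outcome has this property and avoids the events in both (3) and (4). For that outcome,

$$5\epsilon=(G\mu)(s)\le(GD)(s)+2\epsilon<4\epsilon,$$

a contradiction. ∎

**Proof of Theorem 5.2.** Suppose that the backups are scale-free and accurate, and that k ≤ v_free/(125000ε²). Choose

$$\tau_x=\frac{\sigma_x}{\sqrt2H},\qquad M_x=\frac{500\,\epsilon k\sigma_x}{\sqrt{v_{\rm free}}},$$

so that Mₓ²/k ≤ 2σₓ². We use three processes, each with the same λ at all states:

$$\mathcal E(\tau,M,\tfrac14),\qquad\mathcal E(\tau,M,\tfrac1{32}),\qquad\mathcal E\big(H\tau,HM,\tfrac1{4H^2}\big).$$

All three are admissible, and in each δ′ ≤ (1/200+√2/500)/H² ≤ 1/(118H²).

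Let s attain the maximum in v_free. For the processes 𝓔(τ,M,λ), define

$$Y_x=\min\{G(x,x)D_x,\,4\epsilon\},\qquad Z=\sum_xh(s,x)Y_x,\qquad a_j=\sum_xh(s,x)\,\mathbb E[Y_x\mid N_x=j].$$

Given Nₓ = j, the outliers occupy a uniformly random set of j positions. Thus aⱼ does not depend on λ. We have a₀ = 0 and E_λ Z = Σⱼ aⱼπ_λ(j), where π_λ is the Binomial(k,λ/k) mass function.

*Step 1: the response to outliers tracks their mean.* Let λ ∈ {1/4, 1/32}. Since (Gμ)(s) = 500λε, Lemma 9.3 gives |Z−500λε| ≤ 2ε with probability greater than 1/2.

The terms of Z are independent and lie in [0,4ε], so Var Z ≤ 4ε E Z. By Chebyshev's inequality, with probability at least 1/2,

$$|Z-\mathbb EZ|\le\sqrt{8\epsilon\,\mathbb EZ}\le\tfrac12\mathbb EZ+4\epsilon .$$

These two events intersect, so |E_λ Z−500λε| ≤ ½E_λ Z+6ε. It follows that

$$\mathbb E_{1/4}Z\le262\,\epsilon,\qquad\mathbb E_{1/32}Z\ge6.4\,\epsilon.\tag{5}$$

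*Step 2: a single outlier is almost ignored.* In 𝓔(τ,M,λ), let

$$q_x=\Pr\big(G(x,x)D_x>4\epsilon/H\ \big|\ N_x=1\big).$$

The backups are scale-free, so multiplying τ and M by H multiplies Dₓ by H. In the third process, Pr(Nₓ = 1) ≥ 3/(16H²). In that process the independent events {G(x,x)Dₓ > 4ε} therefore have probabilities at least 3qₓ/(16H²).

By (4), these probabilities sum to at most −ln(1−11δ′) ≤ 22δ′. Hence Σₓ qₓ ≤ 1, and

$$a_1\le\sum_xh(s,x)\frac{4\epsilon}H+4\epsilon\sum_xq_x\le8\epsilon .$$

*Step 3: multiple outliers cannot make up the difference.* For 2 ≤ j ≤ k,

$$\frac{\pi_{1/32}(j)}{\pi_{1/4}(j)}\le8^{-j}\Big(1-\frac1{4k}\Big)^{-k}\le\frac1{48}.$$

All aⱼ are nonnegative and π_{1/32}(1) ≤ 1/32. Therefore

$$\mathbb E_{1/32}Z\le\frac{a_1}{32}+\frac{\mathbb E_{1/4}Z}{48}\le\Big(\frac14+\frac{262}{48}\Big)\epsilon<5.8\,\epsilon,$$

which contradicts (5). ∎

The upper bounds need two standard facts. The first is the argument behind Lemmas 9.4 and 9.5 of [14].

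**Lemma 9.4.** *Let k_m independent variables have mean μ and standard deviation at most d. Their median exceeds μ+2d with probability at most e^{−ℓ}, and is below μ−2d with probability at most e^{−ℓ}.*

*Proof.* By Cantelli's inequality, each variable exceeds μ+2d with probability at most 1/5. By Hoeffding's inequality, at least half of them do so with probability at most e^{−9k_m/50} ≤ e^{−ℓ}. The lower tail is symmetric. ∎

Let sd(W)(x) be the standard deviation of W(s′) under Pₓ. Squares and inequalities between vectors are coordinatewise.

**Lemma 9.5.** *If W = Gu with u ≥ 0, then ‖G(γ sd(W))‖ ≤ √H ‖W‖.*

*Proof.* Since γPW = W−u,

$$\gamma^2\mathrm{sd}(W)^2=\gamma^2P(W^2)-(W-u)^2\le\gamma P(W^2)-W^2+2\|W\|u .$$

Applying G gives G(γ²sd(W)²) ≤ 2‖W‖W−W² ≤ ‖W‖². The result follows from Cauchy–Schwarz, because the rows of G sum to H. ∎

**Proof of Theorem 5.3(a).** Let g = ⌊k/k_m⌋ and α = 2/√g. For C large enough, g ≥ 16 max{H, v_free/ε²}. Define the deterministic vectors

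$$W_0=\alpha G\sigma,\qquad W_{i+1}=\alpha G\big(\gamma\,\mathrm{sd}(W_i)\big),\qquad W=\sum_{i\ge0}W_i .$$

By Lemma 9.5, ‖W_{i+1}‖ ≤ ‖Wᵢ‖/2, so ‖W‖ ≤ 4√(v_free/g) ≤ ε. Standard deviation is subadditive, so

$$W-\gamma PW\ge\alpha\big(\sigma+\gamma\,\mathrm{sd}(W)\big).$$

At state x, the variable r+γ(V±W)(s′) has mean V(x)±γPₓW and standard deviation at most σₓ+γ sd(W)(x). By Lemma 9.4, with probability at least 1−2|S|e^{−ℓ},

$$\tilde B(V+W)\le V+W\qquad\text{and}\qquad\tilde B(V-W)\ge V-W .$$

On this event V−W ≤ Ṽ ≤ V+W. ∎

**Proof of Theorem 5.3(b).** The thresholds satisfy

$$\frac{\epsilon k}{64\ell\,G(x,x)}\le M_x\le\frac{\epsilon k}{16\ell\,G(x,x)} .$$

In particular, Mₓ ≥ 2ε for C large enough. For the samples at x, define

$$e_i=r_i+\gamma V(s_i')-V(x),\qquad\xi_x=\frac1k\sum_i\psi_x(e_i),\qquad\Delta=G\xi .$$

We show that V+Δ is close to the fixed point.

*Size of Δ.* Since E eᵢ = 0, we have |Eξₓ| ≤ σₓ²/Mₓ, and so |EΔ(s)| ≤ 64ℓv_back/(εk). The variable Δ(s)−EΔ(s) is a sum of independent centered terms. Each is bounded by ε/(8ℓ), and their total variance is at most v_back/k. Bernstein's inequality gives, with probability at least 1−2e^{−ℓ},

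$$|\Delta(s)|\le\frac{64\ell v_{\rm back}}{\epsilon k}+\sqrt{\frac{2\ell v_{\rm back}}k}+\frac\epsilon{12}\le\frac\epsilon4 .$$

The same calculation, restricted to the samples at x, gives G(x,x)|ξₓ| ≤ ε/4 with the same probability.

*Sampled transitions.* Let P̂ₓ be the empirical distribution of the next states at x. The vector Δ^{(x)} = Δ−ξₓG(·,x) is independent of the samples at x. By Hoeffding's inequality, with probability at least 1−4e^{−ℓ},

$$|(\hat P_x-P_x)\Delta^{(x)}|\le\|\Delta^{(x)}\|\sqrt{2\ell/k},\qquad|(\hat P_x-P_x)G(\cdot,x)|\le G(x,x)\sqrt{\ell/(2k)} .$$

On the preceding events ‖Δ^{(x)}‖ ≤ ε/2, and hence |(P̂ₓ−Pₓ)Δ| ≤ ε√(ℓ/k).

*Clipped samples.* For C large enough,

$$\Pr\big(|e_i|>M_x/2\big)\le\frac{4\sigma_x^2}{M_x^2}\le\frac{4\cdot64^2\ell^2v_{\rm back}}{\epsilon^2k^2}\le\frac\ell k .$$

By a Chernoff bound, with probability at least 1−e^{−ℓ}, at most 3ℓ samples at x have |eᵢ| > Mₓ/2.

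*Comparison.* All these events hold at all states with probability at least 1−9|S|e^{−ℓ} ≥ 1−δ. Let W = V+Δ+(ε/2)**1**. Then rᵢ+γW(s′ᵢ)−W(x) = eᵢ+uᵢ, where

$$u_i=\gamma\Delta(s_i')-\Delta(x)-\frac{\epsilon}{2H},\qquad|u_i|\le\epsilon .$$

The difference ψₓ(eᵢ+uᵢ)−ψₓ(eᵢ)−uᵢ is zero when |eᵢ| ≤ Mₓ/2, and it is always at most ε in absolute value. Using Δ(x) = ξₓ+γPₓΔ, we obtain

$$\frac1k\sum_i\psi_x(e_i+u_i)\le\gamma(\hat P_x-P_x)\Delta-\frac\epsilon{2H}+\frac{3\ell\epsilon}k<0,$$

because k ≥ CℓH². Every solution θ of the Huber equation is thus below W(x). Hence B̃W ≤ W and Ṽ ≤ W. The symmetric argument gives Ṽ ≥ V+Δ−(ε/2)**1**, so ‖Ṽ−V‖ ≤ 3ε/4. ∎

The next lemma describes one correction in Algorithm 1.

**Lemma 9.6.** *Let m ≥ C₀H²ℓ, let W be fixed, and let W′ = Correct(W,m). With probability at least 1−5|S|e^{−ℓ},*

$$\|W'-V\|\le C_0\sqrt{\ell/m}\,\big(\sqrt{v_{\rm opt}}+H\|W-V\|\big).$$

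*Proof.* Write E = W−V, and for a row vector f let |f|_σ = (Σₓ f(x)²σₓ²)^{1/2}. Every row of G has |·|_σ-norm at most √v_opt.

The vector (P̂ₓ−Pₓ)G is a centered average of m independent rows of G, so its expected norm is at most √(v_opt/m). McDiarmid's and Hoeffding's inequalities show that, with probability at least 1−3|S|e^{−ℓ}, for all x,

$$|(\hat P_x-P_x)G|_\sigma\le(1+\sqrt{2\ell})\sqrt{v_{\rm opt}/m},\qquad|(\hat P_x-P_x)E|\le\|E\|\sqrt{2\ell/m}.$$

The identity Ĝ = G+γĜ(P̂−P)G then gives |Ĝ(s,·)|_σ ≤ 2√v_opt for every s.

Condition on such a P̂, and let g = ⌊m/k_m⌋. The vectors W+Ĝ(B̂ⱼW−W)−V are independent across j. Their common mean is

$$E-\hat G(I-\gamma P)E=\gamma\hat G(P-\hat P)E,$$

which has norm at most H‖E‖√(2ℓ/m). Samples at different states are independent, so coordinate s has standard deviation at most

$$\Big(\frac1g\sum_x\hat G(s,x)^2(\sigma_x+\|E\|)^2\Big)^{1/2}\le\frac{2\sqrt{v_{\rm opt}}+H\|E\|}{\sqrt g}.$$

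Apply Lemma 9.4 to each coordinate and use m/g = O(ℓ). ∎

**Proof of Theorem 5.3(c).** The algorithm uses at most k samples per state. It has J+2 ≤ 4H stages, and each fails with probability at most 5|S|e^{−ℓ} given the earlier ones. All stages therefore succeed with probability at least 1−δ.

Let d = √(ℓv_opt/k). By (1), v_free ≤ H²v_opt, so the proof of part (a) shows that the error after line 1 is O(Hd).

For C large enough, each correction on line 2 has C₀H√(ℓ/m) ≤ 1/2. By Lemma 9.6, it halves the error and adds O(√J·d). Since 2^J ≥ H, the error after line 2 is O(√J·d).

A final application of Lemma 9.6 bounds the error of the output by

$$O\big(d+H\sqrt{J\ell/k}\;d\big)=O(d).$$

The implied constant is universal, so the error is at most ε for C large enough. ∎

**Proof of Lemma 5.4.** Let s attain the maximum in v_opt. Consider two processes whose rewards are Gaussian with variance σₓ²/2 and independent of the next state. Their mean rewards are 0 and μₓ = 3εG(s,x)σₓ²/v_opt, respectively.

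Their values at s are 0 and 3ε. Cauchy–Schwarz gives ‖Gμ‖ ≤ 3ε, so the variance of the Bellman operator is at most σₓ²/2+9ε² ≤ σₓ². Both processes are therefore in 𝓜(P,σ).

The Kullback–Leibler divergence between the two data distributions is k Σₓ μₓ²/σₓ² = 9kε²/v_opt. An accurate estimator distinguishes them with both error probabilities at most δ. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least ½e^{−KL}. Hence 4δ ≥ exp(−9kε²/v_opt). ∎
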